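# Exponential and Cube-Root-Exponential Bias Decay in Efficient Entropy Estimation for Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper constructs a single entropy estimator for all stationary hidden Markov sources with a finite alphabet and a finite irreducible hidden chain, both of unknown size. On each such source the estimator is asymptotically normal and efficient, and its bias is $O(\exp\{-cn^{1/3}\})$. Under a positivity condition the bias is $O(e^{-cn})$. The constants depend on the source. The exponent $1/3$ is best possible: on a family of four-state sources, no estimator with variance at most $\exp\{n^{1/3}\}$ improves it.

*AMS Subject Classifications.* Primary 62M05, 62G20; secondary 94A17, 16R10. *Keywords and phrases.* Entropy rate, hidden Markov source, bias decay, central polynomial, asymptotic efficiency.

## 1 Introduction.

Let $\mathscr X$ be a finite alphabet, with letters coded as integers. Let $\theta=\{A_a;a\in\mathscr X\}$ be nonzero, nonnegative square matrices whose sum $P$ is an irreducible stochastic matrix with stationary row vector $\pi$. For a word $w=a_1\cdots a_k$, let $A_w=A_{a_1}\cdots A_{a_k}$. The probabilities $\mu(w)=\pi A_w\mathbf 1$ define a stationary process $\{X_i\}$. It is called a hidden Markov source, or simply a *source*, and $\theta$ is a *realization* of $\mu=\mu_\theta$. The quantity to be estimated from one path $X_1^n=(X_1,\dots,X_n)$ is the entropy per letter,

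$$H=H(\mu)=\lim_{n\to\infty}n^{-1}E[-\ln\mu(X_1^n)].\tag{1}$$

With one hidden state the sample is *iid*, and the plug-in estimator has a bias of order $n^{-1}$ (Miller, 1955). Grassberger (2003), Schürmann (2004) and Zhang (2012) gave estimators whose bias decays exponentially. Zhang (2013) proved that the last of these is asymptotically normal and efficient for non-uniform distributions, and Mesner (2025) obtained efficiency on a class of infinite alphabets. These estimators rest on the fact that independent observations give unbiased estimators of polynomials in the probabilities. So do the minimax estimators of Jiao, Venkat, Han and Weissman (2015) and of Wu and Yang (2016).

Spike trains, texts and genomes are not *iid*, and hidden Markov sources are a standard model for them. For such sources $H$ has no closed form in general (Blackwell, 1957), and bias is a main obstacle to estimating it (Gao, Kontoyiannis and Bienenstock, 2008). Normal laws are known for the maximum likelihood estimator in regular models of known size (Bickel, Ritov and Rydén, 1998), and for empirical conditional entropies when memory is lost fast enough (Gabrielli, Galves and Guiol, 2003). These results give no bias rate comparable to the *iid* rate. The difficulty is that the observed process need have no regeneration times, so the usual $U$-statistics are biased.

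This paper determines how much of the exponential decay survives. Call a source *positive* if it has a realization in which, for some $k\ge1$, every $A_w$ with $|w|=k$ is nonzero and each of its columns is either zero or strictly positive. The following sources are positive:

- all *iid* sources, and Markov chains of any order with positive transition probabilities;
- a chain with positive transition probabilities seen through any memoryless channel;
- an irreducible aperiodic chain seen through a strictly positive memoryless channel.

**Theorem 1.** *There is an estimator $\hat H_n$, a function of $X_1^n$ alone with $|\hat H_n|\le 8n^2$, such that for every source $\mu$ the following hold, with constants $C,c>0$ depending on $\mu$.*

1. $|E\hat H_n-H|\le C\exp\{-cn^{1/3}\}$.
2. *If $\mu$ is positive, then $|E\hat H_n-H|\le Ce^{-cn}$.*
3. *$nE[\hat H_n+n^{-1}\ln\mu(X_1^n)]^2\to0$, and*
$$\sqrt n(\hat H_n-H)\xrightarrow{L}N(0,\sigma^2),\qquad \sigma^2=\lim_{n\to\infty} n^{-1}Var[\ln\mu(X_1^n)].$$

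Let $L=\lceil\ln\ln n\rceil$, let $\hat\mu(w)$ be the relative frequency of $w$ among the windows of length $L$ in the sample, and let

$$\hat\sigma_n^2=\frac1L\Big\{\sum_{|w|=L}\hat\mu(w)\ln^2\hat\mu(w)-\Big[\sum_{|w|=L}\hat\mu(w)\ln\hat\mu(w)\Big]^2\Big\}.\tag{2}$$

**Corollary 1.** *For every source with $\sigma^2>0$, $\sqrt n(\hat H_n-H)/\hat\sigma_n\xrightarrow{L}N(0,1)$.*

The next theorem shows that the exponent in Part 1 is sharp, and that positivity cannot be dropped from Part 2.

**Theorem 2.** *There are a constant $C_0$ and a family $\{\mu_t;0<t<1\}$ of sources with three letters and four hidden states that have the following property. For any estimators $\tilde H_n$, even ones designed for this family, the set of $t$ such that*
$$Var_t(\tilde H_n)\le\exp\{n^{1/3}\}\quad\text{and}\quad|E_t\tilde H_n-H(\mu_t)|\le\exp\{-C_0n^{1/3}\}\tag{3}$$
*for all sufficiently large $n$ has Lebesgue measure zero.*

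A *face* is the set of all realizations with a given alphabet, size and pattern of zero entries. An estimator $\tilde H_n$ is *regular* at $\mu$, with limit $\mathcal L$, if $\sqrt n[\tilde H_n-H(\mu_{\theta(u/\sqrt n)})]$ converges in law to $\mathcal L$ under $\mu_{\theta(u/\sqrt n)}$, for every real $u$ and every real-analytic curve $\theta(t)$ in a face with $\mu_{\theta(0)}=\mu$. The curves may have any number of states, since that number is unknown.

**Theorem 3.** *At every source, $\hat H_n$ is asymptotically efficient: it is regular, and the limit of any regular estimator is the convolution of $N(0,\sigma^2)$ with a probability law.*

The substitute for independence comes from the central polynomials of Formanek (1972) and Razmyslov (1973), which take only scalar values on $d\times d$ matrices. They yield block statistics whose conditional mean does not depend on the past, so that $U$-statistics formed from them are exactly unbiased. They also allow the size of the model to be overestimated without adding any bias. Navascués and Vértesi (2018) used such polynomials to cut and glue matrix product states, which is the closest earlier use of this idea.

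The construction shows what is attainable and is not offered as a practical algorithm. No uniformity over sources is claimed.

## 2 Proofs

Below, $C$ and $c$ are positive constants that may change from line to line, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

Two standard inequalities are used repeatedly. The first is from Pinelis (1994, Theorem 3.5). If $Y_1,\dots,Y_N$ lie in the unit ball of $\mathbb R^r$ and $E[Y_i\mid Y_1,\dots,Y_{i-1}]=\gamma$, then their average satisfies
$$\mathbb P(|\bar Y-\gamma|\ge x)\le2e^{-Nx^2/8}.\tag{4}$$

The second is the two-constants theorem (Ransford, 1995). Let $\Phi$ be holomorphic in a half-disc and continuous on its closure, with $|\Phi|\le M_1$. If $|\Phi|\le M_0\le M_1$ on a boundary set of harmonic measure at least $1/2$ at $z$, then $|\Phi(z)|\le\sqrt{M_0M_1}$. On the axis of symmetry, up to one third of the radius, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac13>0.59$.

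### The entropy as a function of the realization

A realization defines a stationary hidden chain $\{S_i\}$ by $\mathbb P(X_i=a,S_i=t\mid S_{i-1}=s)=A_a(s,t)$. Call $(S_{i-1},X_i,S_i)$ the $i$th edge. For a function $\eta$ of the edges, let $\eta_i$ be its shift by $i$, and let $\Sigma_M\eta=\sum_{i=1}^M(\eta_i-E\eta)$. If $\eta$ depends on $k$ consecutive edges, then
$$\|\Sigma_M\eta\|\le C\sqrt{Mk}\,\|\eta\|.\tag{5}$$
Indeed, the covariances at lags below $k$ are at most $\|\eta\|^2$. Those at larger lags have partial sums $O(\|\eta\|^2)$, because the partial sums of $P^j-\mathbf 1\pi$ are bounded.

Lemmas 1 and 2 are auxiliary. Related estimates are given under positivity by Birch (1962), Han and Marcus (2006) and Han (2013), and under a path-merging condition by Travers (2014). The word $w$ in the next proof plays the role of the minimal transition block of Allahbakhshi and Quas (2013).

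**Lemma 1.** *Let $\xi^{(L)}=-\ln\mathbb P(X_0\mid S_{-L},X_{-L+1}^{-1})$ for $L\ge1$. Uniformly on compact subsets of a face, $\|\xi^{(L+1)}-\xi^{(L)}\|\le Ce^{-cL}$, and the limit $\xi$ satisfies $\|\ln\mu(X_1^n)+\sum_{i=1}^n\xi_i\|\le C$. In particular $E\xi=H$.*

*Proof.* For a set $O$ of states, let $O\cdot u$ be the set of states reached from $O$ along paths labelled $u$. For a nonempty word $w$ with $A_w\ne0$, let $\mathcal O(w)$ be the family of all nonempty sets $s\cdot uw$, where $s$ is a state and $u$ is a word. Fix $w$ for which this family has the fewest members.

We claim that every member of $\mathcal O(w)$ is minimal under inclusion. Suppose $O'=s\cdot uw$ is not, and let $O_0$ be a minimal member. Choose $v$ with $s\in O_0\cdot v$, and put $x=vuw$. Then $O_0\cdot x\supset O'$, so $A_{wx}\ne0$. Since $\mathcal O(wx)\subset\mathcal O(w)$, the two families are equal. Every member of $\mathcal O(wx)$ has the form $O\cdot x$ with $O\in\mathcal O(w)$. Hence $O\mapsto O\cdot x$ is a permutation of $\mathcal O(w)$ that preserves inclusion. Its inverse is one of its powers, so it sends minimal members to minimal members. This contradicts $O_0\cdot x\supset O'$.

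It follows that the nonzero rows of $A_w$ indexed by any set $s\cdot u$ all have the same support $s\cdot uw$. On these rows and columns, the entries of $A_w$ lie in $[c,1]$.

Now propagate the point masses at $S_{-L}$ and at $S_{-L-1}$ up to time $-1$, multiplying by the matrices of the observed letters. Neither row vector vanishes, and both stay supported in the set reached from $S_{-L-1}$. After the first occurrence of $w$ they have equal supports and are at distance at most $C$ in Hilbert's projective metric. By Birkhoff (1957), nonnegative matrices do not increase this distance, and each further occurrence of $w$ multiplies it by at most $e^{-c}$. The final distance bounds $|\xi^{(L+1)}-\xi^{(L)}|$.

From every state, $w$ is emitted within a bounded time with probability at least $c$. Hence $X_{-L+1}^{-1}$ contains at least $cL$ disjoint copies of $w$, except with probability $Ce^{-cL}$. Since always $0\le\xi^{(L)}\le CL$, the first assertion follows.

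For the second, note that $-\ln\mathbb P(X_1^n\mid S_0)=\sum_{i=1}^n\xi_i^{(i)}$. Also, since $p\ln^2p$ is bounded on $[0,1]$,
$$\Big\|\ln\frac{\mathbb P(X_1^n\mid S_0)}{\mu(X_1^n)}\Big\|=\Big\|\ln\frac{\mathbb P(S_0\mid X_1^n)}{\pi(S_0)}\Big\|\le C.\tag{6}$$
□

By (5) and Lemma 1, $\|\Sigma_M(\xi-\xi^{(L)})\|\le C\sqrt Me^{-cL}$. The central limit theorem for finite irreducible chains therefore extends to linear combinations of $\xi$ and functions of finitely many edges. The limiting covariances are $\langle\eta,\eta'\rangle=\lim M^{-1}E[\Sigma_M\eta\,\Sigma_M\eta']$, and $\sigma^2=\langle\xi,\xi\rangle$.

Let $\zeta^{(L)}=-L^{-1}\ln\mu(X_1^L)$. The variable $L\zeta^{(L)}-\sum_{j=1}^L\xi_j^{(L)}$ has bounded norm and depends on at most $2L$ consecutive edges. Apply (5) to it, and note that averaging over $L$ shifts changes a sum only in $2L$ boundary terms. This gives
$$\|\Sigma_M(\zeta^{(L)}-\xi)\|\le C\big(\sqrt{M/L}+L\big).\tag{7}$$

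For a smooth function $F$ of $r$ variables, let $|F|_k=\sum_{|\alpha|=k}|\partial^\alpha F|/\alpha!$, where $\alpha$ is a multi-index.

**Lemma 2.** *Let $g\mapsto\theta(g)$ be a real-analytic map from an open subset of $\mathbb R^r$ into a face. Write $\mu_g=\mu_{\theta(g)}$ and $h(g)=H(\mu_g)$. Then $h$ is smooth, and uniformly on compact sets:*

1. *$|h|_k\le(Ck)^k$ for $k\ge1$;*
2. *$\big|\nabla h(g)+L^{-1}\sum_{|w|=L}\nabla\mu_g(w)\ln\mu_g(w)\big|\le CL^{-1/2}$, where words of probability zero are omitted.*

*Proof of Part 1.* Let $h_L(g)=E_g\xi^{(L)}$. Moving $g$ by a complex vector of length at most $c/L$ multiplies the probability of each path of length at most $L+1$ by a factor within $1/2$ of $1$. The same is then true of any sum of such probabilities. So $h_{L+1}-h_L$ is holomorphic and $O(L)$ within distance $c/L$ of a compact real set. At real points it is $O(e^{-cL})$ by Lemma 1.

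Apply the two-constants theorem to $z\mapsto(h_{L+1}-h_L)(g+zv)$ for real $g$ and real unit vectors $v$. With a smaller $c$, the bound $Ce^{-cL}$ then holds throughout the complex $c/L$-neighborhood. Cauchy's estimate gives $|h_{L+1}-h_L|_k\le Ce^{-cL}(CL)^k$, and summing over $L$ gives Part 1.

*Proof of Part 2.* Let $s_L$ be the gradient of the log-likelihood of the first $L$ edges. It is a sum of bounded martingale differences, so $\|s_L\|\le C\sqrt L$. Differentiate the identity $\sum_{i\le L}h_i=-E_g\ln\mathbb P_g(X_1^L\mid S_0)$. Since $|\nabla h_i-\nabla h|\le Ce^{-ci}$, this and (6) give
$$L\nabla h=-E[s_L\ln\mathbb P(X_1^L\mid S_0)]+O(1)=-E[s_L\ln\mu_g(X_1^L)]+O(\sqrt L).\tag{8}$$
The last expectation equals $\sum_w\nabla\mu_g(w)\ln\mu_g(w)$. □

### Block statistics with constant conditional mean

Until the end of the construction, the alphabet $\mathscr X$ is fixed. The *rank* of $\mu$ is the rank $d$ of the matrix $(\mu(uv))$ indexed by all pairs of words. Given a realization, let
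$$V=\mathrm{span}\{A_v\mathbf 1\},\qquad V_0=\{x\in V:\pi A_ux=0\text{ for all }u\}.$$
The space $V/V_0$ has dimension $d$. On it, $A_a$, $\pi$ and $\mathbf 1$ induce matrices $M_a$, a row $\mathbf p$ and a column $\mathbf q$, with $\mu(w)=\mathbf pM_w\mathbf q$. The rows $\mathbf pM_u$ and the columns $M_v\mathbf q$ span their spaces.

The characteristic polynomial of $M=\sum_aM_a$ divides that of $P$. So $1$ is an algebraically simple eigenvalue of $M$, and its spectral projection $\mathbf q\mathbf p$ is a polynomial in $M$. The span of the $M_w$ therefore contains every $M_v\mathbf q\mathbf pM_u$, and consists of all $d\times d$ matrices. Words of length less than $d^2$ suffice, because the span grows strictly with the length until it stabilizes.

**Lemma 3.** *For each $d\ge1$ there are integers $\ell=\ell_d$ and $r=r_d$, and a function $\chi=\chi_d:\mathscr X^\ell\to\mathbb R^r$ with $|\chi|\le1$, for which the following hold. Here $\gamma(\mu)=E\chi(X_1^\ell)$.*

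1. *If $\mu$ has rank less than $d$, the conditional mean of $\chi(X_1^\ell)$ given all other letters is $0$.*
2. *If $\mu$ has rank $d$, then $\gamma(\mu)\ne0$. The conditional mean of $\chi(X_1^\ell)$ given all earlier letters is $\gamma(\mu)$, and so is its conditional mean given all later letters.*
3. *If $\mu$ has rank $d$, there are real-analytic functions $\phi_w$ on a neighborhood $\mathcal N$ of $\gamma(\mu)$ such that $\nu(w)=\phi_w(\gamma(\nu))$ for every word $w$ and every source $\nu$ of rank $d$ with $\gamma(\nu)\in\mathcal N$. In particular, $\gamma$ is one-to-one on sources of rank $d$.*

*Proof of Parts 1 and 2.* By Formanek (1972) and Razmyslov (1973), there is a multilinear polynomial in noncommuting variables whose values on real $d\times d$ matrices are scalar matrices, not all zero. For its first variable substitute the Capelli polynomial
$$\sum_{\rho}\mathrm{sgn}(\rho)\,y_0x_{\rho(1)}y_1\cdots x_{\rho(d^2)}y_{d^2},$$
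where $\rho$ runs over permutations. The Capelli polynomial takes every matrix unit as a value: let the $x_j$ be the $d^2$ matrix units, and choose the $y_j$ so that only one term survives. The result is a multilinear polynomial $\mathsf c(x;y)$ that is alternating in $x_1,\dots,x_{d^2}$. On $d\times d$ matrices it is scalar and not identically zero. On smaller matrices it vanishes, since any $d^2$ of them are linearly dependent.

Substituting words of length at most $d^2$ for the variables of $\mathsf c$ gives a formal sum $\sum_{|w|=j}z_ww$. Let $\ell$ be the largest $j$ that occurs. Give $\chi$ one coordinate $a_1\cdots a_\ell\mapsto z_{a_1\cdots a_j}$ for each substitution, and scale $\mathsf c$ so that $|\chi|\le1$.

For such a coordinate $\chi'$ and a source of rank at most $d$,
$$\sum_{|x|=\ell}\chi'(x)\mu(uxv)=z\,\mathbf pM_uM^{\ell-j}M_v\mathbf q,$$
where $z$ is the scalar value of $\mathsf c$ at the substituted matrices. If the rank is less than $d$, then $z=0$, which proves Part 1. If the rank is $d$, take $v$ or $u$ empty and use $M\mathbf q=\mathbf q$ or $\mathbf pM=\mathbf p$. Both conditional means then equal $z$. Since short words span all matrices, multilinearity gives $z\ne0$ for some substitution by words of length less than $d^2$. This proves Part 2.

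*Proof of Part 3.* Fix that substitution, with words $u_1,\dots,u_{d^2}$ in the alternating variables. As a function of those variables, $\mathsf c$ is a multiple of the determinant on the $d^2$-dimensional space of matrices. So for every $\nu$ of rank $d$ with $\gamma(\nu)$ near $\gamma(\mu)$, the matrices $M_{u_j}$ of $\nu$ form a basis. By Cramer's rule, the coefficients of $M_{au_j}$ in this basis are ratios of coordinates of $\gamma(\nu)$. Thus left multiplication by $M_a$ has matrix $\Lambda_a(\gamma(\nu))$, where $\Lambda_a(g)$ is rational and has no pole near $\gamma(\mu)$.

Let $\Pi(g)$ be the spectral projection of $\sum_a\Lambda_a(g)$ for the inside of a small fixed circle about $1$. Near $\gamma(\mu)$ it is analytic and has rank $d$. At $g=\gamma(\nu)$ the eigenvalue $1$ already has multiplicity $d$, so $\Pi(g)$ is left multiplication by $\mathbf q\mathbf p$. Therefore $\phi_w(g)=d^{-1}\mathrm{tr}[\Lambda_w(g)\Pi(g)]$ takes the value $\mathrm{tr}(M_w\mathbf q\mathbf p)=\nu(w)$. □

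The next step expresses $H$ locally as a function of $\gamma$. A *chart* for rank $d$ consists of a compact set $K\subset\mathbb R^r$, numbers $\delta>0$, $b\ge1$ and $\tau\in\{0,1\}$, and a real-analytic map $\theta$ into a face. The map is defined near the closed $\delta$-neighborhood $K^\delta$ of $K$. In the notation of Lemma 2, it is required that on $K^\delta$, with derivatives taken in $g$,
$$|h|_k\le(bk^\tau)^k,\qquad\sum_{|w|=L}|\mu_g(w)|_k\le b^{L+k}\qquad(k,L\ge1).\tag{9}$$
By Lemma 2 and Cauchy's estimate, (9) always holds with $\tau=1$ and some $b$. It holds with $\tau=0$ if $h$ is analytic. The chart is *correct* at $\nu$ if $\gamma(\nu)\in K^\delta$ and $\mu_{\gamma(\nu)}=\nu$.

**Lemma 4.** *Let $d\ge1$ and $\kappa>0$. There are an open set $\Omega\subset\mathbb R^r$, containing $\gamma(\mu)$ for every positive source $\mu$ of rank $d$, and two countable lists of charts with the following properties.*

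1. *Each chart of the first list has $\tau=0$, $b\delta\le\kappa$ and $K^\delta\subset\Omega$. It is correct at every $\nu$ of rank $d$ with $\gamma(\nu)\in K^\delta$. The interiors of the sets $K$ cover $\Omega$.*
2. *Each chart of the second list has $\tau=1$. It is correct at every $\nu$ of rank $d$ with $\gamma(\nu)\in K$. The sets $K$ cover $\{\gamma(\nu):\nu\text{ has rank }d\}$.*

*Proof of Part 1.* Let $\mu$ be positive of rank $d$, with $\{A_a\}$ and $k$ as in the definition. Let $Q$ be a strictly positive matrix close to the identity. For $|w|=k$, each column of $A_wQ$ is a positive combination of the positive columns of $A_w$. Hence $Q^{-1}A_wQ$ is strictly positive. In particular, all eigenvalues of $P$ other than $1$ lie inside the unit circle.

Choose words $u_i,v_j$, $1\le i,j\le d$, with $(\mu(u_iv_j))$ invertible, and put
$$M_a(g)=\big(\phi_{u_iv_j}(g)\big)^{-1}\big(\phi_{u_iav_j}(g)\big).$$
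At $g=\gamma(\nu)$, this is the matrix $M_a$ of $\nu$ in the basis $\{M_{v_j}\mathbf q\}$. Extend a basis of $V_0$ by the vectors $A_{v_j}\mathbf 1$, and then to the whole space. In this basis $A_a$ is block triangular with middle block $M_a(\gamma(\mu))$. Replace that block by $M_a(g)$, return to the standard basis, and call the result $A_a(g)$. Put $P(g)=\sum_aA_a(g)$.

For $g$ near $\gamma(\mu)$, the matrices $Q^{-1}A_w(g)Q$ with $|w|=k$ remain strictly positive. Divide them by the Perron root $\lambda$ of their sum, and conjugate them by the diagonal matrix of its right Perron vector. This gives a strictly positive realization on the alphabet $\mathscr X^k$, analytic in $g$. It assigns to a word $w$ made of $j$ blocks the probability
$$\lim_{N\to\infty}\lambda^{-j-N}\,\mathrm{tr}[A_w(g)P(g)^{kN}].$$
Suppose $g=\gamma(\nu)$ with $\nu$ of rank $d$. Then the middle block of $P(g)$ has eigenvalue $1$, and by continuity all other eigenvalues of $P(g)$ lie inside the unit circle. So $\lambda=1$, only the middle block contributes, and the limit is $\nu(w)$.

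By Han and Marcus (2006, Theorem 1.1), the entropy of a function of a finite Markov chain is real-analytic in the transition matrix wherever that matrix is strictly positive. This applies here to the chain of pairs (block, state). Now replace each edge by a path of $k$ edges that spells its label. This gives an analytic map $\theta(g)$ into a face over $\mathscr X$. Its source is the block source started at a uniformly random phase, and the entropy is divided by $k$. So $h$ is analytic, and $\mu_{\gamma(\nu)}=\nu$ because $\nu$ is stationary.

Let $\Omega$ be the union of the neighborhoods so obtained. Around each point of $\Omega$, first fix $b$, then take a small closed ball $K$ and a small $\delta$. Select countably many of these balls whose interiors cover $\Omega$.

*Proof of Part 2.* There are countably many faces. In each, the realizations of rank $d$ form a semialgebraic set, because the rank is determined by words shorter than the number of states. Also $\theta\mapsto\gamma(\mu_\theta)$ is rational.

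Two standard facts apply (Bochnak, Coste and Roy, 1998; van den Dries, 1998). A semialgebraic map has a semialgebraic right inverse on its image. The domain of a semialgebraic map is a finite union of real-analytic submanifolds on each of which the map is analytic.

On each such submanifold, extend the right inverse of $\theta\mapsto\gamma(\mu_\theta)$ locally to an open subset of $\mathbb R^r$, by composing it with an analytic retraction. Cover the submanifold by countably many of its compact subsets $K$, each lying in one such open set. The resulting charts are correct on $K$ because $\gamma$ is one-to-one on sources of rank $d$. □

### The estimator

Given $Y_1,\dots,Y_N$ and $g$ in the unit ball of $\mathbb R^r$, define $U$-statistics $U_\alpha$ by
$$\prod_{j=1}^N[1+u\cdot(Y_j-g)]=\sum_{|\alpha|\le N}\frac{N!}{(N-|\alpha|)!\,\alpha!}\,U_\alpha u^\alpha.\tag{10}$$
When the $Y_j$ are the indicator vectors of single letters and $g=0$, the estimator of Zhang (2012) is a linear combination of these statistics.

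**Lemma 5.** *Suppose $g$ is fixed and $E[Y_j\mid Y_1,\dots,Y_{j-1}]=\gamma$. Let $1\le k=|\alpha|\le N$ and $\epsilon_k=\max\{|\gamma-g|,\sqrt{k/N}\}$. Then*
$$EU_\alpha=(\gamma-g)^\alpha,\qquad|U_\alpha|\le\big[e^4\sqrt r\,(|\bar Y-g|+\sqrt{k/N})\big]^k,\qquad\|U_\alpha\|\le(C_r\epsilon_k)^k,$$
*where $C_r\ge3e^4\sqrt r$ depends only on $r$.*

*Proof.* The product in (10) has mean $[1+u\cdot(\gamma-g)]^N$, which gives the first formula. For complex $z$,
$$|1+z|\le\exp\{\mathrm{Re}\,z+|z|^2/2\}.\tag{11}$$
Put $x=|\bar Y-g|+\sqrt{k/N}$, and let each coordinate of $u\in\mathbb C^r$ have modulus $k/(Nx\sqrt r)$. By (11), the product has modulus at most $\exp\{N|u||\bar Y-g|+2N|u|^2\}\le e^{3k}$. Cauchy's estimate, with $\alpha!\le k^k$ and $N!/(N-k)!\ge(N/e)^k$, gives the second formula. The third follows because (4) implies $(E|\bar Y-\gamma|^{2k})^{1/(2k)}\le C\sqrt{k/N}$. □

**Lemma 6.** *Let $Z$ be standard normal in $\mathbb R^r$, and for $Y_1,\dots,Y_N$ in the unit ball let*
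$$G=E_Z\prod_{j=1}^N\Big(1+\frac{iZ\cdot Y_j}{\sqrt{2N}}\Big).$$
*Then $G$ is real and $|G|\le\sqrt2\exp\{-N|\bar Y|^2/6\}$.*

*Proof.* $G$ is real by the symmetry of $Z$. Shift the contour of integration from $Z$ to $Z+iv$, with $v$ real. This multiplies the modulus of the normal density by $e^{|v|^2/2}$. By (11),
$$|G|\le\exp\Big\{\tfrac34|v|^2-\sqrt{N/2}\;v\cdot\bar Y\Big\}\,E_Z\exp\Big\{\frac1{4N}\sum_j(Z\cdot Y_j)^2\Big\}.$$
The expectation is at most $\sqrt2$ by Jensen's inequality. Take $v=\frac23\sqrt{N/2}\,\bar Y$. □

For each $d$, fix the charts of Lemma 4 with $\kappa=1/(2C_r)$. Put $\hat H_n=0$ for $n<100$. For $n\ge100$, let $L=\lceil\ln\ln n\rceil$, and let $D$ be the largest integer such that $2^d\ell_d\le\ln n$ for all $1\le d\le D$. Then $D\to\infty$.

Divide the sample into four consecutive quarters of length $\lfloor n/4\rfloor$. Each quarter $I$ uses as its pilot the quarter $I'$ two places away, a form of the sample splitting of Schick (1986). Within $I'$ choose disjoint intervals $J_d$ and $J_d'$, $1\le d\le D$, each made of $\lfloor2^{-d-4}n/\ell_d\rfloor$ blocks of length $\ell_d$. For each $d\le D$, define $T_d$ in four steps.

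1. Let $g=g_d$ be the average of $\chi_d$ over the blocks of $J_d$.

2. Among the charts with $\delta\ge n^{-1/3}$, select the earliest in the first list with $g\in K$. If there is none, select the earliest in the second list with $\mathrm{dist}(g,K)\le n^{-1/3}$.

3. For $|w|=L$, let $f(w)=-L^{-1}\ln\mu_g(w)$, with $f(w)=0$ if $\mu_g(w)=0$. Let $\bar f$ be the average of $f$ over consecutive sliding windows in $I$. The number of windows is the largest available multiple of the period of the chart's hidden chain. Put
$$F(x)=h(x)-\sum_{|w|=L}f(w)\mu_x(w).$$

4. Let $Y_1,\dots,Y_N$ be the values of $\chi_d$ on the $N=\lfloor|I|/\ell_d\rfloor$ disjoint blocks of $I$. Let $m\ge2$ be the largest integer with $bm^\tau\max\{n^{-1/3},\sqrt{m/N}\}\le\kappa$. Put
$$\hat F=\sum_{|\alpha|<m}\frac{\partial^\alpha F(g)}{\alpha!}U_\alpha,$$
and let $T_d$ be $\bar f+\hat F$ truncated to $[-n,n]$.

If any step is impossible, put $T_d=0$. For a fixed chart, $m$ is of order $n$ if $\tau=0$ and of order $n^{1/3}$ if $\tau=1$.

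To combine the ranks, let $G_d$ be the statistic of Lemma 6 formed from $\chi_d$ on the blocks of $J_d'$. Define
$$W_d=1_{[|g_d|>n^{-1/3}]}(1-G_d),\qquad R_0=0,\qquad R_d=W_dT_d+(1-W_d)R_{d-1}.\tag{12}$$
Since $|W_d|\le3$ and $|1-W_d|\le\sqrt2$, we have $|R_d|\le8n2^{d/2}\le8n^2$. The estimator $\hat H_n$ is the average of $R_D$ over the four quarters, the construction being carried out with the set of observed letters as the alphabet.

*Proof of Theorem 1.* Some letter of $\mathscr X$ is unobserved with probability at most $Ce^{-cn}$. Since $|\hat H_n|\le8n^2$ whichever alphabet is used, it suffices to study the estimator built on the true alphabet. Let $d$ be the rank of $\mu$, let $\gamma=\gamma(\mu)$, fix a quarter $I$, and let $n$ be large.

*Step 1: reduction to the true rank.* For $j>d$,
$$R_j-R_{j-1}=(1-G_j)\,1_{[|g_j|>n^{-1/3}]}(T_j-R_{j-1}).$$
Only the first factor involves letters in $J_j'$. Each term in its expansion is a coordinate of $\chi_j$ on one block, multiplied by a function of other blocks. By Part 1 of Lemma 3, the difference has mean exactly zero. Hence $ER_D=ER_d$. By the same part and (4),
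$$\mathbb P(R_D\ne R_d)\le2D\exp\{-cn^{1/3}/\ln n\}.$$

At the true rank $\gamma\ne0$. By (4) and Lemma 6, $|1-W_d|\le Ce^{-cn}$ except with probability $Ce^{-cn}$. Therefore
$$|ER_D-ET_d|\le Ce^{-cn},\qquad\|R_D-T_d\|=o(n^{-1/2}).\tag{13}$$

*Step 2: the selected chart.* Suppose first that $\gamma\in\Omega$, as is the case for a positive source. Then $\gamma$ is interior to the set $K$ of some chart in the first list. Choose $\epsilon>0$ so that the closed $\epsilon$-ball about $\gamma$ lies in that set, and so that $\epsilon\le\delta$ for that chart and all earlier ones. On the event $\mathcal A=\{|g-\gamma|\le\epsilon\}$, one of these finitely many charts is selected. By (4), $\mathbb P(\mathcal A^c)\le Ce^{-cn}$.

Suppose next that $\gamma\notin\Omega$, and let $\mathcal A=\{|g-\gamma|\le n^{-1/3}\}$. On $\mathcal A$ no chart of the first list is selected, for that would give $\gamma\in K^\delta\subset\Omega$. The selected chart is the earliest in the second list whose set $K$ contains $\gamma$, because the earlier sets are at positive distance from $\gamma$. By (4), $\mathbb P(\mathcal A^c)\le C\exp\{-cn^{1/3}\}$.

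In both cases, on $\mathcal A$ the selected chart belongs to a fixed finite set and is correct at $\mu$. The segment from $g$ to $\gamma$ lies in $K^\delta$, and
$$bm^\tau\epsilon_m\le\kappa=1/(2C_r).\tag{14}$$
Moreover $|f|\le C$. With $B=Cb^L$, which is at most a power of $\ln n$, (9) gives $|F|\le B$ and $|F|_k\le B(bk^\tau)^k$ on $K^\delta$.

*Step 3: the bias.* Condition on the letters of $I'$, and suppose that $\mathcal A$ holds. By Part 2 of Lemma 3, the $Y_j$, ordered away from $I'$, satisfy the hypothesis of Lemma 5. So the conditional mean of $\hat F$ is the Taylor polynomial of $F$ about $g$, evaluated at $\gamma$. By (14),
$$|E[\hat F\mid I']-F(\gamma)|\le B(bm^\tau|\gamma-g|)^m\le B2^{-m}.$$

Let $P$ be the transition matrix of the realization $\theta(\gamma)$, and let $p$ be its period. Then $P^j+\dots+P^{j+p-1}=p\mathbf 1\pi+O(e^{-cj})$, and the same holds for the reversed chain. A whole quarter separates $I$ from $I'$, so
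$$E[\bar f\mid I']=\sum_wf(w)\mu(w)+O(e^{-cn})=H-F(\gamma)+O(e^{-cn}).$$

It remains to account for truncation. By Lemma 5 and (14), the terms of degree $k$ in $\hat F$ have total conditional norm at most $B2^{-k}$. The same bound holds for their absolute value when $|\bar Y-\gamma|\le\sqrt{m/N}$. In that case no truncation occurs, and by (4) the contrary case has probability at most $2e^{-m/8}$. By the Cauchy–Schwarz inequality, truncation changes the conditional mean by at most $CBe^{-m/16}$.

Thus $|E[T_d\mid I']-H|\le CBe^{-cm}$ on $\mathcal A$, while $|T_d|\le n$ on $\mathcal A^c$. With (13), the bias is $O(e^{-cn})$ if $\gamma\in\Omega$ and $O(\exp\{-cn^{1/3}\})$ otherwise. This proves Parts 1 and 2.

*Step 4: the normal law.* By (4) and $|T_d|\le n$, we may restrict attention to the event $|g-\gamma|\le n^{-1/3}$. Let $\bar\zeta$ be the average of $\zeta^{(L)}$ over the windows used for $\bar f$, and let $T^*=H+\bar\zeta-E\zeta^{(L)}$. Since $|T^*|\le C$, truncation does not increase the distance to $T^*$. Writing $\bar\mu$ for the empirical distribution of these windows,
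$$\bar f+\hat F-T^*=\sum_w\big[f(w)+L^{-1}\ln\mu(w)\big][\bar\mu(w)-\mu(w)]+[\hat F-F(\gamma)],$$
where words of probability zero are omitted.

The function $x\mapsto\ln\mu_x(w)$ has gradient $O(L)$, so the first bracket in the sum is $O(n^{-1/3})$. By (5), the sum has norm $O(n^{-1/3}|\mathscr X|^L\sqrt{L/n})=o(n^{-1/2})$.

In $\hat F$, the terms of degree $2\le k\le\ln n$ have norm at most $B(Ck^{3/2}n^{-1/3})^k$. Those of higher degree have norm at most $B2^{-k}$. Since $\ln2>1/2$, all of them together have norm $o(n^{-1/2})$. The terms of degree $0$ and $1$ equal
$$F(\gamma)+\nabla F(g)\cdot(\bar Y-\gamma)+O(Bn^{-2/3}),$$
and $|\nabla F(g)|\le CL^{-1/2}\to0$ by Part 2 of Lemma 2. Hence $T_d-T^*$ has norm $o(n^{-1/2})$ on the event considered.

The number of windows is $|I|-O(L)$. By (7) and (13), $R_D$ therefore differs from $|I|^{-1}\sum_{i\in I}\xi_i$ by $o(n^{-1/2})$ in norm. Averaging over the quarters gives
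$$\Big\|\hat H_n-\frac1n\sum_{i=1}^n\xi_i\Big\|=o(n^{-1/2}).\tag{15}$$
Part 3 follows from Lemma 1 and the central limit theorem for $\xi$. □

**Remark 1.** *The exponential order in Part 2 cannot be improved, even for coin tossing.* For a coin, $E_p\tilde H_n$ is a polynomial in $p$ of degree at most $n$. Suppose the $n$th root of the absolute bias tended to $0$ on a set of positive measure. By Egorov's theorem it would do so uniformly on a smaller set of positive measure. The Remez and Bernstein–Walsh inequalities, applied to successive differences, would then make the polynomials converge to an entire function. That function would equal the binary entropy on $(0,1)$, which is impossible.

*Proof of Corollary 1.* Every word of length $L$ with positive probability has $\mu(w)\ge e^{-CL}$. By (5), the maximum of $|\hat\mu(w)/\mu(w)-1|$ over these words is $O_p(e^{CL}n^{-1/2})$. Hence $\hat\sigma_n^2-L^{-1}Var[\ln\mu(X_1^L)]\to0$ in probability, and so $\hat\sigma_n^2\to\sigma^2$ in probability. Slutsky's theorem completes the proof. □

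### The lower bound

Han and Marcus (2006) showed that the entropy can fail to be analytic at special parameter values. In the family below, singularities accumulate at every parameter value. Clearing poles before applying the two-constants theorem is a classical device for series of rational functions; see Ross and Shapiro (2002).

*Proof of Theorem 2.* *Step 1: the family.* Let $\alpha_\pm=e^{-2\pm t/2}$ and $\beta_\pm=e^{-2\mp1/2}$. The letters are $1,2,3$, and the states are $(\pm,1)$ and $(\pm,2)$.

- In state $(\pm,1)$, the source emits $1$ and stays with probability $\alpha_\pm$. It emits $2$ and moves to $(\pm,2)$ with probability $(1-\alpha_\pm)\beta_\pm$.
- In state $(\pm,2)$, it emits $2$ and stays with probability $\beta_\pm$.
- In all remaining cases it emits $3$ and moves to $(\pm,1)$, the sign being drawn afresh with probabilities $Z^{-1}(1-\alpha_\pm)^{-1}(1-\beta_\pm)^{-1}$. Here $Z=Z(t)$ is the normalizing constant.

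The output is a concatenation of independent words $1^j2^k3$, $j,k\ge0$. Their probabilities are $(u+v)/Z$, where $u=\alpha_+^j\beta_+^k$ and $v=\alpha_-^j\beta_-^k$. By the law of large numbers, $H(\mu_t)$ is the entropy of one word divided by its mean length. Now
$$(u+v)\ln(u+v)=u\ln u+v\ln v+\sqrt{uv}\;\psi(\ln(u/v)),$$
where $\psi(s)=2\cosh(s/2)\ln[2\cosh(s/2)]-s\sinh(s/2)$. Therefore
$$\mathcal W(t):=\sum_{j,k\ge0}e^{-2(j+k)}\psi(jt-k)=a_1(t)H(\mu_t)+a_0(t),\tag{16}$$
with $a_0$ and $a_1$ holomorphic in a neighborhood of $[0,1]$.

*Step 2: a series with explicit poles.* We use the representation
$$\psi(s)=\int_{-\infty}^\infty e^{i\lambda s}\omega(\lambda)\,d\lambda,\qquad\omega(\lambda)=\frac2{(1+4\lambda^2)\cosh\pi\lambda},$$
which is known from the theory of the Jensen–Shannon divergence (Fuglede and Topsøe, 2004). It holds because both sides are bounded solutions of $\psi/4-\psi''=1/[2\cosh(s/2)]$. Summing over $k$ gives
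$$\mathcal W(t)=\sum_{j\ge0}e^{-2j}\int_{-\infty}^\infty\frac{e^{i\lambda jt}\omega(\lambda)}{1-e^{-2-i\lambda}}\,d\lambda.$$

The term $j=0$ is constant. For $j\ge1$, move the contour to $\mathrm{Im}\,\lambda=M$, and let $M\to\infty$ through integers. The shifted integral tends to $0$. The poles $\lambda=i(k+\frac12)$ of $\omega$ contribute terms $(c_k+c_k'jt)e^{-(k+1/2)jt}$ with bounded coefficients. Their sum over $j$ and $k$, with the weights $e^{-2j}$, is holomorphic for $\mathrm{Re}\,t>0$.

The pole $\lambda=2i-2\pi l$, $l\in\mathbb Z$, contributes $b_le^{-2jt-2\pi iljt}$, where $b_l=2\pi\omega(2i-2\pi l)$. Thus $|b_l|$ is of exact order $(1+l^2)^{-1}e^{-2\pi^2|l|}$. Put
$$q(t)=e^{-2(1+t)},\qquad D_l(t)=e^{2\pi ilt}-q(t).$$
Summing the geometric series in $j$ gives, for real $t\in(0,1)$,
$$\mathcal W(t)=\mathcal V(t)+q(t)\sum_{l\ge1}\frac{b_l}{D_l(t)}.\tag{17}$$
Here $\mathcal V$ collects all other terms, including those with $l\le0$. For those terms $|D_l|\ge1-e^{-2}$ in the quadrant $\mathrm{Re}\,t>0$, $\mathrm{Im}\,t\ge0$. So $\mathcal V$ is continuous on this quadrant and holomorphic inside it. For $l\ge1$, we have $|D_l|\le2$ on the quadrant and $|D_l|\ge1-e^{-2}$ on its real boundary.

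*Step 3: growth of the mean of an estimator.* Suppose the conclusion fails for $C_0$. Then for some $n_0$, the set $\mathcal E$ of those $t$ at which (3) holds for all $n\ge n_0$ has positive measure. Let $t_0\in\mathcal E$ be a density point of $\mathcal E$. From here on $C$ is an absolute constant, and $n$ is large. Put
$$p=\lceil n^{1/3}\rceil,\qquad L=\lfloor C_0n^{1/3}/(2\pi^2)\rfloor,$$
with $C_0$ large enough that $L\ge p$.

The zeros of $D_p$ are $(\pi k+i)/(\pi p-i)$, $k\in\mathbb Z$. Choose one, $t^*=x+iy$, with $|x-t_0|\le1/p$. Then $0<x<1$, and taking moduli in $D_p(t^*)=0$ gives $y=(1+x)/(\pi p)$. Let $\mathcal D$ be the closed upper half-disc with center $x$ and radius $3y$. It lies within distance $3/p$ of $t_0$.

The mean $E_t\tilde H_n$ extends holomorphically to a neighborhood of $[0,1]$. Let $\rho_e(t)$ be the probabilities of the edges leaving a given state. They still sum to $1$ for complex $t$, so
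$$\sum_e\frac{|\rho_e(t)|^2}{\rho_e(t_0)}=1+\sum_e\frac{|\rho_e(t)-\rho_e(t_0)|^2}{\rho_e(t_0)}\le1+C|t-t_0|^2.$$
The same holds for the stationary probabilities. By the Cauchy–Schwarz inequality over hidden paths and (3),
$$|E_t\tilde H_n|\le(E_{t_0}\tilde H_n^2)^{1/2}(1+C/p^2)^{(n+1)/2}\le e^{Cp},\qquad t\in\mathcal D.\tag{18}$$

*Step 4: comparison at a pole.* The function
$$\Phi(t)=\Big[\mathcal V(t)+q(t)\sum_{l=1}^L\frac{b_l}{D_l(t)}-a_1(t)E_t\tilde H_n-a_0(t)\Big]\prod_{l=1}^LD_l(t)$$
is continuous on $\mathcal D$ and holomorphic inside it. By (18), $|\Phi|\le2^Le^{Cp}$ on $\mathcal D$. By (3), (16) and (17), $|\Phi|\le C2^Le^{-2\pi^2L}$ on $\mathcal E\cap\mathcal D$.

The part of the diameter outside $\mathcal E$ has length $o(y)$. Harmonic measure at $t^*$ has density at most $1/(\pi y)$ on the diameter. So $\mathcal E\cap\mathcal D$ has harmonic measure greater than $1/2$ at $t^*$, and
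$$|\Phi(t^*)|\le2^Le^{-\pi^2L+Cp}.\tag{19}$$

On the other hand, $|\Phi(t^*)|=|q(t^*)b_p|\prod_{l\le L,\,l\ne p}|D_l(t^*)|$. Since $q(t^*)=e^{2\pi ipt^*}$,
$$|D_l(t^*)|=|q(t^*)|\,\big|e^{2\pi i(l-p)t^*}-1\big|\ge e^{-4}\big(1-e^{-2\pi y|l-p|}\big).$$
For $s>0$, comparison with an integral gives $\prod_{k\ge1}(1-e^{-ks})\ge\exp\{-\pi^2/(6s)\}$. As $2\pi y\ge2/p$ and $|b_p|\ge e^{-Cp}$, it follows that $|\Phi(t^*)|\ge e^{-4L-Cp}$. Together with (19), this gives
$$(\pi^2-4-\ln2)L\le Cp.$$
The coefficient on the left exceeds $5$, and $L/p\to C_0/(2\pi^2)$. This is a contradiction when $C_0$ is a sufficiently large absolute constant. □

### Efficiency

*Proof of Theorem 3.* Let $\theta(t)$ be a curve as in the definition of regularity, and let $\eta$ be the derivative at $t=0$ of the logarithm of the transition probability of an edge. By Taylor expansion, the log-likelihood ratio of the first $n$ edges at $t=u/\sqrt n$ is
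$$un^{-1/2}\Sigma_n\eta-\tfrac12u^2\langle\eta,\eta\rangle+o_p(1).$$
By (8) and Lemma 1, the derivative of $H(\mu_{\theta(t)})$ at $0$ is $\langle\eta,\xi\rangle$. By Lemma 1, (15) holds in every realization of $\mu$. Le Cam's third lemma then shows that $\sqrt n[\hat H_n-H(\mu)]$ converges to $N(u\langle\eta,\xi\rangle,\sigma^2)$ under $\theta(u/\sqrt n)$. Hence $\hat H_n$ is regular with limit $N(0,\sigma^2)$.

For the convolution assertion we may assume $\sigma^2>0$. Fix $L$, and realize $\mu$ on the chain whose state is the path formed by the last $L$ edges. For such a state $s$ with label $w$, put $\zeta(s)=-L^{-1}\ln\mu(w)$. Multiply each transition into $s$ by $e^{t\zeta(s)}$, and renormalize by the Perron root $\lambda_t$ and the right Perron vector. This gives an analytic curve in a face.

Along this curve, the log-likelihood ratio of a hidden path is
$$t\sum_{i=1}^n\zeta(S_i)-n\ln\lambda_t+O(t),$$
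uniformly in the path and in $n$. Up to $O(t)$ this is a function of $X_1^n$. The observed sample therefore has the same expansion, and it is locally asymptotically normal with information $\langle\zeta^{(L)},\zeta^{(L)}\rangle$. Since $\Sigma_n\eta=\Sigma_n\zeta^{(L)}+O(1)$, the derivative of the entropy is $\langle\zeta^{(L)},\xi\rangle$.

By the convolution theorem of Hájek (1970), the limit $\mathcal L$ of a regular estimator has the convolution factor $N(0,\sigma_L^2)$, where
$$\sigma_L^2=\langle\zeta^{(L)},\xi\rangle^2/\langle\zeta^{(L)},\zeta^{(L)}\rangle.$$
By (7), $\langle\zeta^{(L)}-\xi,\zeta^{(L)}-\xi\rangle\le C/L$. So the denominator is positive for large $L$, and $\sigma_L^2\to\sigma^2$. The characteristic functions $\hat{\mathcal L}(s)e^{\sigma_L^2s^2/2}$ converge to the continuous function $\hat{\mathcal L}(s)e^{\sigma^2s^2/2}$. By Lévy's continuity theorem, this limit is a characteristic function. □
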